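# Satisficing and the Approximability of Bayes-Optimal Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a Bayesian bandit are correlated, no index theorem describes the optimal policy. We study how closely its regret can be approached with limited computation. For any prior on $N$ explicitly listed models and any horizon $T$, we give a quasi-polynomial-time algorithm with Bayesian regret $O(\log NT)\,(\mathrm{OPT}+\sqrt T)$, where $\mathrm{OPT}$ is the regret of the optimal policy. For every fixed $\epsilon>0$, a polynomial-time version attains the ratio $O(\log^{1+\epsilon}NT)$. Under standard complexity assumptions, the ratio cannot be $o(\log NT)$, and $\sqrt T$ cannot be replaced by a smaller power of $T$. The algorithm satisfices. It learns a short sequence of models, each only good enough to predict a benchmark policy over one window of time. A convex program decides what counts as good enough.

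## 1 Introduction

Gittins [12] solved the discounted Bayesian bandit problem with independent arms. With correlated arms, the optimal policy is still defined by a dynamic program, but computing it appears hopeless, as Bubeck and Liu [2] remark. This leaves a basic question: how close can an efficient algorithm come to the optimal Bayesian regret, for every prior? The following example shows some of the difficulty.

**Example 1 (Search for a Rare Opportunity).** A firm's standard product earns $1/2$ per period on average. With some probability, the market has one of many possible unmet needs. Each experimental product serves a known subset of these needs. It earns $1$ if it serves the market's need and $0$ otherwise. The firm must decide whether to search, which products to try, and when to stop.

Choosing the products is a set cover problem, so some loss relative to the optimum is unavoidable. The models also disagree about what makes exploration expensive. If there is no unmet need, failed trials are costly and delay is free. If there is one, delay is costly too. The right compromise depends on the prior and the horizon, and it often leaves the true model unidentified.

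Russo and Van Roy [17] proposed that an agent with limited time should aim at a *satisficing* target, and they bounded regret through the information needed to learn that target. Their target is an action, and its distortion is lost reward. Our approach to the computational question above is similar in spirit. Our target is a model, and its distortion measures how badly it predicts the experience of a benchmark policy over the next window of time.

### 1.1 Our Contributions.

We consider guarantees of the form
$$\mathrm{Regret}\le \rho\,(\mathrm{OPT}+\sqrt T). \tag{1}$$
For every fixed $\epsilon>0$, Theorem 3 gives

- $\rho=O(\log NT)$ in time $S^{O(\log^\epsilon T)}$, where $S$ is the input length;
- $\rho=O(\log(NT)\log^\epsilon T)$ in polynomial time.

Theorem 4 shows that $\rho=o(\log NT)$ is NP-hard to attain. The best ratio in quasi-polynomial time is therefore $\Theta(\log NT)$, unless NP has randomized quasi-polynomial-time algorithms. For polynomial time, our bounds determine the exponent of the logarithm but leave a gap of $\log^\epsilon T$.

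Theorem 5 shows that the term $\sqrt T$ is needed. If it is replaced by $T^{1/2-\epsilon}$, even a polylogarithmic ratio is NP-hard to attain.

### 1.2 Alternative Approaches.

For independent arms, Guha and Munagala [13] use linear programming to approximate the optimal *reward* within a constant factor. Such a guarantee permits linear regret. For correlated arms, the knowledge gradient [19] approximates the dynamic program by one-step lookahead. Information-directed sampling [18] and satisficing Thompson sampling [17] have regret bounds in terms of information, which are not bounds relative to $\mathrm{OPT}$. Asymptotic Bayes optimality is known for particular priors, such as the high-dimensional Gaussian model of Singhvi, Zou and Bhattacharjee [20]. We know of no published guarantee like (1) for arbitrary priors.

The closest work in technique concerns the decision-estimation coefficient [11, 9]. From it we borrow the use of an online mixture estimate, and the device of running a competing policy against that estimate. That theory addresses the worst case over a model class. Competing under a given prior also requires deciding which models to sacrifice.

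For noiseless identification with fixed test costs, the optimal decision tree problem has approximation ratio $\Theta(\log N)$ [14, 5]. Our first lower bound adapts its set cover reduction. We also use the round-or-cut method [4] and merging schedules in the style of Bentley and Saxe [1].

## 2 Problem Formulation.

There are finite sets of actions $\mathcal A$ and outcomes $\mathcal Y$, and a reward function $R:\mathcal Y\to[0,1]$. A *kernel* $M$ assigns an outcome distribution $M(\cdot\mid a)$ to each action. Its mean reward is denoted $\mu(a,M)$. Each of $N\ge2$ models $\theta\in\Theta$ has a kernel $P_\theta$. We write $\mu(a,\theta)=\mu(a,P_\theta)$ and $R^*_\theta=\max_a\mu(a,\theta)$.

The true model is drawn from a prior $p$. In each period $t=0,\dots,T-1$, the agent chooses $A_t$, observes $Y_t\sim P_\theta(\cdot\mid A_t)$, and earns $R_t=R(Y_t)$. For a policy $\psi$, define
$$\mathrm{Regret}(\psi,\theta)=\mathbb E_\theta\sum_{t<T}\big(R^*_\theta-\mu(A_t,\theta)\big),\qquad \mathrm{Regret}(\psi)=\sum_\theta p(\theta)\,\mathrm{Regret}(\psi,\theta),$$
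and let $\mathrm{OPT}=\min_\psi\mathrm{Regret}(\psi)$.

All data are rational and listed explicitly, with $T$ in unary. Running time includes preprocessing and all $T$ periods. Algorithms may sample from rational distributions, and their regret is averaged over all their randomness. We assume $T\ge16$, since (1) is otherwise trivial with $\rho=4$.

### Additional Notation.

The letter $C$ denotes a universal constant that may change from line to line. For distributions on a finite set, let $\mathrm{TV}$ be total variation distance, and put
$$H^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2,\qquad \chi(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},$$
with $0/0=0$. The algorithm uses $\chi$ because it is rational. We have
$$H^2\le\chi\le2H^2,\qquad \mathrm{TV}\le H\le \tfrac1{32}+8H^2. \tag{2}$$
For $x\in\mathbb R_+^{\mathcal A}$, write $|x|=\sum_a x(a)$ and
$$\chi(x,\theta,M)=\sum_a x(a)\,\chi\big(P_\theta(\cdot\mid a),M(\cdot\mid a)\big).$$

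The following inequality is known [15, 10]. The appendix gives a short proof with the stated constant.

**Fact 1.** *Let $P$ and $Q$ be laws of a finite-valued sequence $(X_1,\dots,X_n)$, generated by conditional laws $P_i$ and $Q_i$. Then*
$$H^2(P,Q)\le 11\,\mathbb E_Q\sum_iH^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).$$

## 3 Satisfactory Models.

Fix a benchmark policy $\pi$, specified by its action probabilities at every history. The reader may take $\pi$ to be optimal. This section summarizes $\pi$ by a list of numbers and derives linear constraints on that list. The algorithm will use only the constraints.

### 3.1 Windows.

A *window* is a triple $W=(L,B,n)$. The aspiration level $L$ is one of the numbers $R^*_\theta$, and the budget $B$ and duration $n$ are positive integers. A window opened at time $\tau$ closes at the first $t>\tau$ such that
$$t-\tau=n\qquad\text{or}\qquad \sum_{i=\tau}^{t-1}(L-R_i)\ge B.$$
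The sum is the *shortfall*. The window is *overdrawn* if its final shortfall is at least $B$. The shortfall stays strictly below $B+1$ throughout the window.

The *price* of $W$ at level $\ell$ is
$$\kappa(W,\ell)=n(\ell-L)+B+1.$$
Its two parts correspond to the costs of delay and of failed trials in Example 1.

The *merge* of windows $W_i=(L_i,B_i,n_i)$ is the window $W$ with
$$L=\max_iL_i,\qquad n=\sum_in_i,\qquad B=\Big\lceil\sum_i\big(B_i+1+n_i(L-L_i)\big)\Big\rceil .$$
While the $W_i$ run consecutively, the total shortfall relative to $L$ stays below $B$. So $W$, opened at the same time as the first of them, closes no earlier than the last. Also,
$$\kappa(W,\ell)\le 2+\sum_i\kappa(W_i,\ell). \tag{3}$$

### 3.2 Scripts and Distortion.

A *script* is a possibly empty list $s=((W_1,\theta_1),\dots,(W_i,\theta_i))$. We write $s^-$ for $s$ without its last entry, and $s+(W,\theta)$ for $s$ with an entry appended. Given a depth parameter $h$, a script is *admissible* if it has at most $h$ entries, its budgets are at most $T^2$, and its durations sum to at most $T$. There are $(NT)^{O(h)}$ admissible scripts. All indices below are restricted to them.

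Run $\pi$ through the windows of $s$ consecutively from time zero, drawing outcomes in each window from the model paired with it. Let $\tau_s$ be the closing time of the last window, and let $\nu_s$ be the law of the history up to $\tau_s$. For such a history $\omega$, let $K^W_M(\omega)$ be the law of the next segment when $\pi$ continues through window $W$ with outcomes drawn from $M$. We abbreviate $K^W_{P_\theta}$ to $K^W_\theta$.

The *profile of $\pi$* consists of the numbers
$$\begin{aligned}
v(\theta)&=\mathrm{Regret}(\pi,\theta),\\
c_s(\theta)&=\mathbb E_\theta\sum_{t<\tau_s}\big(R^*_\theta-\mu(A_t,\theta)\big),\\
g_s&=\nu_s(\text{the last window of }s\text{ is overdrawn}),\\
d_{s,W}(\theta,\theta')&=\mathbb E_{\omega\sim\nu_s}\,H^2\big(K^W_\theta(\omega),K^W_{\theta'}(\omega)\big).
\end{aligned}$$
In the definition of $c_s(\theta)$, all outcomes are drawn from $\theta$.

The last quantity is our distortion measure. A model $\tilde\theta$ is a satisfactory substitute for $\theta$ in window $W$ when $d_{s,W}(\theta,\tilde\theta)$ is small. The two models may differ greatly on actions the benchmark does not use in that window.

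### 3.3 Constraints on a Profile.

More generally, a *profile* is any vector $z=(v,c,g,d)$ with these indices and with $v,c\in[0,T]$, $g\in[0,1]$ and $d\in[0,2]$. Write $s_{<i}$ for the first $i-1$ entries of $s$, and define the affine function
$$\mathrm{err}_s(\theta)=\tfrac1{32}+88\sum_i d_{s_{<i},W_i}(\theta,\theta_i).$$

A profile is *consistent* if the following hold for all models and every nonempty script $s$, whose last window we denote by $(L,B,n)$.

- **(C1)** $c_s(\theta)\le v(\theta)$. Also $c_s(\theta)\le c_{s'}(\theta)$ whenever $s'$ replaces a final block of entries of $s$ by one entry whose window is their merge.
- **(C2)** $g_s=0$ if $B>n$.
- **(C3)** If $R^*_\theta\ge L$, then
$$c_s(\theta)-c_{s^-}(\theta)\ge B\big(g_s-\mathrm{err}_s(\theta)\big)-\lceil\sqrt n\rceil.$$
- **(C4)** If $R^*_\theta\ge R^*_{\theta'}$, then
$$c_s(\theta)-c_{s^-}(\theta)\ge n(R^*_\theta-R^*_{\theta'})\big(1-g_s-\mathrm{err}_s(\theta)-2\,\mathrm{err}_s(\theta')\big)-\lceil\sqrt n\rceil.$$

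Given a profile, a script $s$, a next window $W=(L,B,n)$ and a kernel $M$, call $x\in\mathbb R_+^{\mathcal A}$ a *plan for $(s,W,M)$ with slack $\zeta$* if, for all $\theta,\theta'$,

- **(P1)** $1\le|x|\le n$ and $\sum_ax(a)\big(L-\mu(a,M)\big)\le B+1$;
- **(P2)** $d_{s,W}(\theta,\theta')\le22\big(\chi(x,\theta,M)+\chi(x,\theta',M)\big)+\zeta$;
- **(P3)** $|x|\ge n\big(\tfrac{31}{32}-g_{s+(W,\theta)}-88\,\chi(x,\theta,M)-\zeta\big)$.

For fixed $M$, all these constraints are jointly linear in $z$ and $x$.

**Lemma 1.** *The profile of any policy is consistent. It admits a plan with zero slack for every $(s,W,M)$.*

*Proof.* Apply Fact 1 with $Q=\nu_s$, treating the segment in each window as one coordinate. With (2), this gives
$$\mathrm{TV}\big(\nu_s,\ \text{law under }\theta\text{ of the history up to }\tau_s\big)\le\mathrm{err}_s(\theta). \tag{4}$$

Constraint (C1) holds because per-period regret is nonnegative, $\tau_s\le T$, and merging cannot make the closing time earlier. Constraint (C2) holds because the shortfall is at most $n$.

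For (C3) and (C4), take all sums over the last window of $s$, and set
$$G_\theta=\sum\big(R^*_\theta-\mu(A_t,\theta)\big)\ge0,\qquad Z_\theta=\sum\big(R_t-\mu(A_t,\theta)\big).$$
Then $\mathbb E_\theta G_\theta=c_s(\theta)-c_{s^-}(\theta)$. Under $\theta$, the variable $Z_\theta$ is a sum of at most $n$ martingale differences, each of conditional variance at most $1/4$. Hence $\mathbb E_\theta|Z_\theta|\le\sqrt n/2$.

Let $E$ be the event that the window is overdrawn. If $R^*_\theta\ge L$, then $G_\theta\ge B\mathbf 1_E-|Z_\theta|$. Taking expectations and using (4) proves (C3).

For (C4), put $\gamma=R^*_\theta-R^*_{\theta'}$ and
$$F=\mathbf 1_{E^c}\min\Big\{\Big(nR^*_\theta-\sum R_t\Big)_+,\ n\gamma\Big\}.$$
On $E^c$ the window has exactly $n$ periods, so
$$nR^*_\theta-\sum R_t=G_\theta-Z_\theta=n\gamma+G_{\theta'}-Z_{\theta'}.$$
It follows that
$$n\gamma\mathbf 1_{E^c}-|Z_{\theta'}|\le F\le G_\theta+|Z_\theta|.$$
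Since $0\le F\le n\gamma$, inequality (4) gives
$$\mathbb E_\theta F\ge\mathbb E_{\theta'}F-n\gamma\big(\mathrm{err}_s(\theta)+\mathrm{err}_s(\theta')\big),\qquad \mathbb P_{\theta'}(E^c)\ge1-g_s-\mathrm{err}_s(\theta').$$
Combining the last two displays proves (C4).

To construct a plan, draw $\omega\sim\nu_s$ and then a segment from $K^W_M(\omega)$. Let $x(a)$ be the expected number of times $a$ is played in this segment. Its expected shortfall is $\sum_ax(a)(L-\mu(a,M))$, which proves (P1).

Now apply Fact 1 with one coordinate per period, padding the segment to length $n$ with a dummy symbol. This gives
$$\mathbb E_\omega H^2\big(K^W_\theta(\omega),K^W_M(\omega)\big)\le11\,\chi(x,\theta,M). \tag{5}$$
The triangle inequality for $H$ yields (P2). By (2) and (5), the probability that $W$ is overdrawn in this experiment is at most $g_{s+(W,\theta)}+\frac1{32}+88\,\chi(x,\theta,M)$. When it is not overdrawn, it lasts $n$ periods. This proves (P3). ∎

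## 4 A General Regret Bound.

We now turn any consistent profile $z$ into a policy $\psi_z$. The profile need not come from an actual benchmark.

### 4.1 A Satisficing Policy.

Set
$$\Lambda=\lceil4\log(NT)\rceil,\qquad m=10^5\Lambda,\qquad J=\lfloor2\log_2T\rfloor,\qquad\zeta=10^{-4}/J.$$
Note that $J\le\min\{\Lambda,\,T/2,\,2\sqrt T\}$.

Let $M_t$ be the posterior predictive kernel in period $t$ under the *uniform* prior on $\Theta$. The prior $p$ will enter only through the choice of $z$.

The subroutine $\mathrm{Sweep}(s,W)$ finds a satisfactory model for one window. It starts a clock at zero and acts as follows in each period.

1. Find a plan $x_t$ for $(s,W,M_t)$ with slack $\zeta$, using a fixed linear programming algorithm. If there is none, the policy is *stuck at $M_t$*.
2. Sample $A_t$ from $x_t/|x_t|$. Advance the clock by $1/|x_t|$, and add $\chi(x_t,\theta,M_t)/|x_t|$ to the *evidence* against each model $\theta$.
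3. If the clock has reached $m$, return $s+(W,\tilde\theta)$. Here $\tilde\theta$ is the first model, in a fixed order, among those that received the least evidence during this sweep.

A model is *plausible* if its total evidence from all sweeps so far is at most $\Lambda$.

The policy proceeds in stages, and merges windows to keep its script short. A *merging schedule* specifies a partition of $\{1,\dots,j\}$ into intervals for each $j\le J$. Each partition is obtained from the previous one by appending $\{j\}$ and then possibly uniting several final intervals. The schedule's *depth* $h$ is one plus the largest number of intervals in a partition. Its *load* $r$ is one plus the largest number of unions involving any single index. Never merging gives $h=J+1$ and $r=1$, a case worth keeping in mind.

Start with the empty script, $L_1=\min_\theta R^*_\theta$, and $B_1=n_1=1$. Stage $j$ uses $W_j=(L_j,B_j,n_j)$ and has four steps.

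1. Set $s\leftarrow\mathrm{Sweep}(s,W_j)$, and call the resulting script $s_j$.
2. If no model is plausible, give up. Otherwise let $L_{j+1}$ be the least value of $R^*_\theta$ among plausible models.
3. If $g_{s_j}\ge1/2$, call the stage *short* and set $B_{j+1}=4B_j$, $n_{j+1}=\max\{1,n_j/2\}$. Otherwise call it *long* and set $n_{j+1}=4n_j$, $B_{j+1}=\max\{1,B_j/2\}$.
4. If the schedule unites the last $i\ge2$ intervals, remove the last $i$ entries of $s$. Let $W$ be the merge of their windows, and set $s\leftarrow\mathrm{Sweep}(s,W)$.

Execution ends after $T$ periods, possibly during a sweep. A policy that gets stuck or gives up plays a fixed action from then on and records no more evidence.

### 4.2 General Regret Bound.

**Theorem 2.** *Fix a schedule of depth $h$ and load $r$, and a consistent profile $z$. The policy $\psi_z$ uses only admissible scripts, and for every $\theta$,*
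$$\mathrm{Regret}(\psi_z,\theta)\le C\,r\Lambda\big(v(\theta)+\sqrt T\big)+T\,\mathbb P_\theta(\psi_z\text{ gets stuck}).$$

The main point is Step 2 below. The true model receives $O(\log NT)$ evidence over the whole run, and this one allowance controls the sum of its distortions across all windows. Earlier windows therefore need not be tested again whenever a new one is added.

*Proof.* **Step 1: The true model remains plausible.** Let $\mathcal E(\theta)$ be the final evidence against $\theta$. Define
$$U=\prod_t\sqrt{\frac{M_t(Y_t\mid A_t)}{P_\theta(Y_t\mid A_t)}},$$
where the product runs over the periods played before the policy gets stuck or gives up. The product of the predictive probabilities is the average likelihood over $\Theta$, so $U\ge N^{-1/2}$.

Under $\theta$, the conditional mean of the $t$th factor is
$$1-\frac1{2|x_t|}\sum_ax_t(a)H^2\big(P_\theta(\cdot\mid a),M_t(\cdot\mid a)\big)\le\exp\Big(-\frac{\chi(x_t,\theta,M_t)}{4|x_t|}\Big).$$
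Thus $\mathbb E_\theta[Ue^{\mathcal E(\theta)/4}]\le1$, and
$$\mathbb P_\theta\big(\mathcal E(\theta)>\Lambda\big)\le\sqrt N e^{-\Lambda/4}\le1/T. \tag{6}$$

**Step 2: The script is satisfactory for every plausible model.** Consider a completed sweep of $(s,W)$, and let $e(\theta)$ be the evidence $\theta$ receives during it. Divide (P2) by $|x_t|$ and sum over the sweep. The clock is at least $m$ and $e(\tilde\theta)\le e(\theta)$, so
$$d_{s,W}(\theta,\tilde\theta)\le\frac{44\,e(\theta)}m+\zeta.$$
The entries of the current script come from distinct sweeps. In any stage $j\le J$, every plausible model therefore satisfies
$$\mathrm{err}_{s_j}(\theta)\le\frac1{32}+88\Big(\frac{44\Lambda}m+J\zeta\Big)\le\frac1{12}. \tag{7}$$

**Step 3: There are at most $J$ stages, and all scripts are admissible.** We argue by induction on the stage.

In a long stage $i$, some model is plausible, so the first sweep has $e(\tilde\theta)\le\Lambda$. Apply (P3) to $\tilde\theta$, divide by $|x_t|$, and sum. The number of periods in that sweep is at least
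$$n_i\Big(\big(\tfrac{31}{32}-\tfrac12-\zeta\big)m-88\Lambda\Big)\ge\frac{n_im}4.$$
Hence
$$\sum_{i\text{ long}}n_i\le4T/m. \tag{8}$$

Let $i$ be the last long stage before $j$, and $i'$ the last short stage before $j$. The update rule gives
$$n_j=\max\{1,\,2^{3-(j-i)}n_i\},\qquad B_j=\max\{1,\,2^{3-(j-i')}B_{i'}\}, \tag{9}$$
with the value $1$ when the relevant earlier stage does not exist.

By (8) and (9), $n_j\le\max\{1,16T/m\}\le T/4$. By (C2), a short stage has $B_{i'}\le n_{i'}$, so $B_j\le T$. The product $n_jB_j$ at least doubles at each stage. Therefore $2^{j-1}\le T^2/4$, and $j\le J$. Summing (9) gives
$$\sum_jn_j\le J+8\sum_{i\text{ long}}n_i\le J+32T/m\le T. \tag{10}$$

Merging preserves total duration. By (3) and induction, the window $W$ representing an interval $I$ of stages satisfies
$$\kappa(W,\ell)\le2(|I|-1)+\sum_{j\in I}\kappa(W_j,\ell). \tag{11}$$
Taking $\ell=1$ bounds its budget by $T+J(T+3)\le T^2$. The schedule ensures that scripts have at most $h$ entries. They are therefore admissible.

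**Step 4: The profile pays for the windows.** Fix $\theta$ and a run in which $\mathcal E(\theta)\le\Lambda$ and the policy never gets stuck. The policy does not give up on this run. The plausible set only shrinks, so $L_1\le L_2\le\dots\le R^*_\theta$.

For each stage $i$ that has been classified as short or long, put
$$D_i=c_{s_i}(\theta)-c_{s_i^-}(\theta)+\lceil\sqrt{n_i}\rceil.$$
If $i$ is short, then (C3) and (7) give $B_i\le4D_i$. If $i$ is long, apply (C4) and (7), taking $\theta'$ to be the plausible model that defines $L_{i+1}$. This gives $n_i(R^*_\theta-L_{i+1})\le4D_i$.

The script $s_{i+1}^-$ is either $s_i$ or the result of merging a final block of $s_i$. By (C1), the increments of $c$ sum to at most $v(\theta)$. Cauchy–Schwarz and (10) then give
$$\sum_iD_i\le v(\theta)+2J+\sqrt{32JT/m}.$$
Sum (9) over all stages that were started, using $0\le R^*_\theta-L_j\le R^*_\theta-L_{i+1}\le 1$ for $j>i$. We obtain
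$$\begin{aligned}
\sum_j\kappa(W_j,R^*_\theta)&\le3J+8\sum_{i\text{ long}}n_i(R^*_\theta-L_{i+1})+8\sum_{i\text{ short}}B_i\\
&\le 3J+32\sum_iD_i\ \le\ 32\,v(\theta)+C\sqrt T. 
\end{aligned}\tag{12}$$

**Step 5: From prices to regret.** Continue with the run of Step 4. Every window swept has $L\le R^*_\theta$. By (P1), each period of a sweep of $W$ satisfies
$$\sum_a\frac{x_t(a)}{|x_t|}\big(R^*_\theta-\mu(a,M_t)\big)\le\frac{\kappa(W,R^*_\theta)}{|x_t|}.$$
The clock never exceeds $m+1$, so the sweep contributes at most $(m+1)\kappa(W,R^*_\theta)$. Each stage is represented in at most $r$ sweeps. By (11) and (12), all sweeps together contribute at most
$$(m+1)\,r\Big(2J+\sum_j\kappa(W_j,R^*_\theta)\Big)\le C\,r\Lambda\big(v(\theta)+\sqrt T\big).$$

By (2) and Cauchy–Schwarz, replacing $\mu(a,M_t)$ by $\mu(a,\theta)$ changes this total by at most
$$\sum_t\sqrt{\chi(x_t,\theta,M_t)/|x_t|}\le\sqrt{T\Lambda}.$$
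This bounds the sum of conditional expected regrets on such a run. On every other run that sum is at most $T$. Taking expectations and using (6) completes the proof. ∎

## 5 Application to Bayes-Optimal Learning.

It remains to find a profile for which $\sum_\theta p(\theta)v(\theta)$ is small and the policy rarely gets stuck. There are too many kernels to require a plan for each one. We instead simulate the policy and add constraints for the kernels at which it gets stuck.

### 5.1 Computing a Profile.

**Theorem 3.** *Let $k\ge1$ be an integer and let $q=k(\log_2T)^{1/k}$. There are randomized algorithms with the following guarantees on every instance.*

*(a) Running time $S^{O(k)}$, and $\mathrm{Regret}\le C\,q\log(NT)\,(\mathrm{OPT}+\sqrt T)$.*

*(b) Running time $S^{O(q)}$, and $\mathrm{Regret}\le C\,k\log(NT)\,(\mathrm{OPT}+\sqrt T)$.*

*Proof.* We first show that a schedule of depth $h$ and load $r$ gives running time $S^{O(h)}$ and ratio $Cr\Lambda$.

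Let $D=(NT)^{O(h)}$ be the dimension of a profile. Put $\eta=1/(DT^2)$ and
$$\Phi(z)=\sum_\theta p(\theta)v(\theta)+\eta\|z\|_2^2.$$
For a finite list $\mathcal M$ of kernels, let $\mathcal K(\mathcal M)$ be the set of consistent profiles that admit a zero-slack plan for every $(s,W,M)$ with $M\in\mathcal M$. This is a polytope. By Lemma 1 it contains the profile of an optimal policy, so
$$0\le\min_{\mathcal K(\mathcal M)}\Phi\le\mathrm{OPT}+1\le T+1. \tag{13}$$

Let $I_{\max}=1+\lceil(T+1)/(\eta\zeta^2)\rceil$. Starting with the empty list, repeat the following.

1. Compute the minimizer $z$ of $\Phi$ over $\mathcal K(\mathcal M)$.
2. Simulate $\psi_z$ independently $\lceil T\log(NTI_{\max})\rceil$ times under each model.
3. If some simulation gets stuck at a kernel $M$, add one such $M$ to $\mathcal M$. Otherwise accept $z$ and run $\psi_z$ in the real environment.

Suppose $M$ is added, and let $z'$ be the next minimizer. If $\|z'-z\|_\infty\le\zeta$, then a zero-slack plan for $z'$ would be a plan for $z$ with slack $\zeta$. The simulation could not then have been stuck at $M$. So $\|z'-z\|_2>\zeta$. Since $z$ minimizes $\Phi$ over a convex set containing $z'$,
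$$\Phi(z')\ge\Phi(z)+\eta\|z'-z\|_2^2\ge\Phi(z)+\eta\zeta^2.$$
By (13), there are at most $I_{\max}$ iterations.

Each minimization is a convex quadratic program, with the plans as auxiliary variables. Such programs can be solved exactly in time polynomial in their encoding length [16]. Every listed kernel is a posterior predictive kernel after at most $T$ observations, so its encoding length is $S^{O(1)}$. The total running time is thus $S^{O(h)}$.

Suppose a candidate profile gets stuck with probability greater than $1/T$ under some model. It passes that model's simulations with probability at most $1/(NTI_{\max})$. So, with probability at least $1-1/T$, the accepted profile gets stuck with probability at most $1/T$ under every model. Theorem 2 and (13) give
$$\mathrm{Regret}\le C\,r\Lambda\,(\mathrm{OPT}+1+\sqrt T)+2.$$

It remains to choose the schedule. Let $b=\lfloor J^{1/k}\rfloor+1$, so that $b^k>J$ and $kb\le4q$. Write $j=\sum_{i<k}j_ib^i$ in base $b$, and list intervals in order of decreasing $i$.

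For (a), use one interval of length $j_ib^i$ for each nonzero digit. There are at most $k$ intervals, and fewer than $kb$ possible lengths.

For (b), use $j_i$ intervals of length $b^i$ for each digit. There are fewer than $kb$ intervals, and $k$ possible lengths.

In both cases, incrementing $j$ appends a singleton and unites at most one final block. Every union involving an index strictly lengthens the interval containing it. Hence (a) has $h\le k+1$ and $r\le kb$, while (b) has $h\le kb$ and $r\le k$. ∎

### 5.2 Other Objectives.

The prior enters only through $\Phi$. Suppose we are given rational targets $w(\theta)$ such that some policy has $\mathrm{Regret}(\pi,\theta)\le w(\theta)$ for all $\theta$. Add the constraints $v\le w$ and minimize $\eta\|z\|_2^2$. The same proof gives regret at most $\rho\,(w(\theta)+\sqrt T)$ under every model simultaneously, with the ratios $\rho$ of Theorem 3. Every attainable tradeoff among models can therefore be approximated.

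The result also holds for the discounted regret of [17]. For a discount factor $\alpha\in[1/2,1)$, take $T=\lceil1/(1-\alpha)\rceil$ and restart the policy every $T$ periods. Since $\alpha^T\le1/e$, its discounted regret is at most twice its $T$-period regret. Since $\alpha^{T-1}\ge1/4$, the optimal discounted regret is at least $\mathrm{OPT}/4$.

## 6 Lower Bounds for Efficient Algorithms.

### 6.1 Limits on the Ratio and the Additive Term.

Both lower bounds hold for Bernoulli bandits in which only rewards are observed. Call a guarantee *hard* if a randomized algorithm attaining it in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and one attaining it in quasi-polynomial time would give randomized quasi-polynomial-time algorithms for NP.

**Theorem 4.** *Guarantee (1) with $\rho=o(\log NT)$ is hard.*

**Theorem 5.** *For every $\epsilon\in(0,1/2)$, the guarantee*
$$\mathrm{Regret}\le2^{(\log NT)^{1-\epsilon}}\big(\mathrm{OPT}+T^{1/2-\epsilon}\big)$$
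*is hard, even when all mean rewards lie in $[1/4,3/4]$.*

The proofs are in Section 7.

### 6.2 Open Question: The Exact Ratio in Polynomial Time.

We do not know whether $\rho=O(\log NT)$ is attainable in polynomial time. Our program has variables for each sequence of satisfactory models. Keeping it of polynomial size requires scripts of bounded length, and the merging needed for this costs the factor $\log^\epsilon T$.

## 7 Proofs of the Lower Bounds

We use two known results.

**Fact 2** [8]. *For some constant $c>0$, it is NP-hard to approximate the minimum size of a set cover within a factor $c\log u$, where $u$ is the number of elements.*

In *red-blue set cover*, every element is red or blue. The goal is to choose sets that cover all blue elements and as few red elements as possible.

**Fact 3** [7, 3]; see also [6]. *For every $\epsilon>0$, it is NP-hard to approximate the optimal value of red-blue set cover within $2^{(\log u)^{1-\epsilon}}$, where $u$ is the total number of elements and sets.*

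In both reductions below, $\mathrm{OPT}\ge1/4$. An algorithm's regret can therefore be estimated within a factor of two, with high probability, from polynomially many simulations. It suffices to show that this regret approximates the optimal value $k^*$ of the covering problem, up to a known scale.

### 7.1 Proof of Theorem 4.

Take $u$ disjoint copies of a set cover instance with $u$ elements. The combined instance has $u^2$ elements and optimal value $uk^*$. Let $T=u^2$.

We use the bandit of Example 1. A null model has prior probability $1/2$, and each element is a model with prior probability $1/(2u^2)$. A safe action always has mean $1/2$. Each set is an action that pays $1$ under its own elements and $0$ under all other models.

Consider the policy that tries the sets of an optimal cover in turn. It keeps any set that pays $1$, and otherwise moves to the safe action. This shows that $\mathrm{OPT}\le uk^*$.

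For a lower bound, fix any policy, and condition on its internal randomness and on the reward sequence of the safe action. Suppose that under the null model it tries $i$ distinct sets and leaves $i'$ elements uncovered. It loses at least $i/2$ under the null model. Under each uncovered element it takes the same actions and loses at least $T/2$. Its Bayesian regret is thus at least $(i+i')/4\ge uk^*/4$.

Since $\sqrt T=u$, an algorithm satisfying (1) has regret between $uk^*/4$ and $2\rho uk^*$. As $\log NT=O(\log u)$, a ratio $\rho=o(\log NT)$ would approximate $k^*$ within $o(\log u)$. Fact 2 completes the proof. ∎

### 7.2 Proof of Theorem 5.

Take a feasible red-blue instance of size $u$. We may assume that $u$ is large and that $k^*\ge1$, since the case $k^*=0$ is easy to recognize. Set
$$\delta=u^{-\lceil6/\epsilon\rceil},\qquad\gamma=\delta u^{-10},\qquad T=\delta^{-2}u^{19},\qquad U=\frac1{\delta u^2}.$$
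Then $\gamma T=u^9/\delta$, $\gamma^2T=1/u$, and $T^{1/2-\epsilon}\le U$.

Each red element is a model with prior probability $u^{-2}$, and each blue element is a model with prior probability $u^{-4}$. A null model has the remaining probability, which is at least $1/2$. The actions are a safe action, a bet, and the sets. Their mean rewards are as follows.

| Model | Safe action | Bet | Set containing the element | Any other set |
|---|---|---|---|---|
| null | $1/2$ | $1/2-\gamma$ | not applicable | $1/2$ |
| red | $1/2$ | $1/2-\gamma$ | $1/2-\delta$ | $1/2$ |
| blue | $1/2$ | $1/2+\gamma$ | $1/2-2\delta$ | $1/2$ |

We will show that
$$\frac{k^*U}{C\log^2u}\le\mathrm{OPT}\le Ck^*U\log u. \tag{14}$$
For fixed $\epsilon$ we have $\log NT=O(\log u)$. The guarantee in the theorem would therefore approximate $k^*$ within $2^{(\log u)^{1-\epsilon/2}}$ for large $u$, and Fact 3 gives the result.

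**Step 1: The upper bound in (14).** Test the sets of an optimal cover in turn. A test plays the set $\ell=\lceil40\delta^{-2}\log u\rceil$ times and rounds its empirical mean to the nearest of $1/2$, $1/2-\delta$ and $1/2-2\delta$. On the result $1/2-\delta$, stop testing and play safe. On $1/2-2\delta$, stop testing and bet. If every result is $1/2$, play safe.

The tests take at most $u\ell\le T$ periods. By Hoeffding's inequality, some test errs with probability at most $2u^{-19}$. Regret never exceeds $3\delta u\ell+\gamma T$.

If no test errs, regret is zero under the null model and under uncovered red elements. It is $\delta\ell$ under covered red elements, and at most $3\delta u\ell$ under blue elements. Weighting these by the prior proves the upper bound. In particular, $\mathrm{OPT}\le1/\delta$.

**Step 2: A change of measure.** Run an optimal policy, and let $\mathbb Q$ be its law under the null model. For an element $i$, let $X_i$ be $\delta^2$ times the number of plays of sets containing $i$. Put
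$$\beta=\frac1{2000\log u},\qquad f_i=\min\{1,X_i/\beta\}.$$
Stop the history at the end of the first period in which the running value of $X_i$ reaches $\beta$, or at time $T$ if it never does.

Let $\Delta_t$ be the absolute difference between the means of $A_t$ under the null model and under $i$. On the stopped history,
$$\sum_t\Delta_t^2\le4(\beta+\delta^2)+4\gamma^2T\le5\beta.$$
Each increment of $\log(d\mathbb Q/d\mathbb P_i)$ has absolute value at most $4\Delta_t$ and conditional $\mathbb Q$-mean at most $6\Delta_t^2$. Apply Hoeffding's lemma conditionally, with $\lambda=20\log u$. The stopped log likelihood ratio exceeds $1$ with $\mathbb Q$-probability at most
$$\exp\big(-\lambda+5\beta(6\lambda+8\lambda^2)\big)\le u^{-10}.$$
So every $[0,1]$-valued function $\phi$ of the stopped history satisfies
$$\mathbb E_{\mathbb Q}\phi\le3\,\mathbb E_i\phi+u^{-10}. \tag{15}$$

**Step 3: The policy explores a fractional cover.** Let $E$ be the event that the policy bets at least $T/2$ times. Since $\mathrm{OPT}\le1/\delta$, Markov's inequality gives $\mathbb Q(E)\le4u^{-9}$, and $\mathbb P_i(E^c)\le2u^{-5}$ for each blue $i$.

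The event $E^c\cap\{f_i<1\}$ is determined by the stopped history. By (15) and a union bound,
$$\mathbb Q(f_i=1\text{ for all blue }i)\ge1/2. \tag{16}$$
For red $i$, the regret under $i$ is at least $\mathbb E_iX_i/\delta\ge(\beta/\delta)\,\mathbb E_if_i$. Applying (15) to $f_i$ and summing gives
$$\sum_{i\text{ red}}\mathbb E_{\mathbb Q}f_i\le\frac{3\,\mathrm{OPT}}{\beta U}+u^{-9}. \tag{17}$$

**Step 4: Rounding.** Fix a history in the event of (16). Select sets independently, choosing a set that was played $n$ times with probability $1-(2u)^{-\delta^2n/\beta}$.

Each blue element is missed with probability at most $1/(2u)$, so the selection is feasible with probability at least $1/2$. Each red element $i$ is covered with probability at most $f_i\log(2u)$. Therefore
$$k^*/2\le\log(2u)\sum_{i\text{ red}}f_i.$$
Taking expectations and using (16) and (17),
$$\frac{k^*}4\le\log(2u)\Big(\frac{3\,\mathrm{OPT}}{\beta U}+u^{-9}\Big).$$
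This proves the lower bound in (14). ∎

## 8 Closing Remarks

A learner can compete with the Bayes-optimal policy without computing that policy or identifying the true model. It is enough to find a few satisfactory models, one for each window of time, under a distortion measure chosen by convex programming. A single information allowance of order $\log NT$ controls all their errors, and this matches the logarithmic loss forced by set cover.

The constants are large, and the algorithm is not meant to be practical. It also needs an explicit list of models. Simpler policies with the same ratio, and extensions to succinctly described priors, are natural directions for further work.

## Appendix: Proof of Fact 1.

Work under $Q$. Let
$$\xi_i=\sqrt{\frac{P_i(X_i\mid X_{<i})}{Q_i(X_i\mid X_{<i})}},\qquad Z_i=\xi_1\cdots\xi_i,\qquad h_i=\tfrac12H^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).$$
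Conditionally on $X_{<i}$, we have $\mathbb E\xi_i=1-h_i$ and $\mathbb E\xi_i^2\le1$. Hence $\mathbb E(\xi_i-1)^2\le2h_i$.

Let $\varphi(z)=2z^2/(1+z^2)$, so that $\varphi(1)=1$ and $\varphi(z)\le z$. For $z,\xi\ge0$ and $w=z^2/(1+z^2)$, direct calculation gives
$$\varphi(z\xi)-\varphi(z)-4w(1-w)(\xi-1)=\frac{2w(1-w)\big(1-2w(\xi+1)\big)}{1-w+w\xi^2}\,(\xi-1)^2\ge-5(\xi-1)^2.$$
The inequality holds because the denominator is at least $1-w$ and at least $2\xi\sqrt{w(1-w)}$.

Since $4w(1-w)\le1$, it follows that $\mathbb E[\varphi(Z_i)\mid X_{<i}]\ge\varphi(Z_{i-1})-11h_i$. Therefore
$$1-\tfrac12H^2(P,Q)=\mathbb EZ_n\ge\mathbb E\varphi(Z_n)\ge1-11\,\mathbb E\sum_ih_i.\qquad∎$$
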